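# Sharp and size-uniform inconsistency floors for exact marginal decoding of quantum codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many decoders for quantum low-density parity-check (qLDPC) codes estimate the posterior probability of each fault and round it to zero or one. The rounded estimate need not reproduce the syndrome, even if the marginals are exact. Hu, Wang, Luo, Xiang and Zhao recently bounded the probability of this event from below, for a fixed code with no Tanner 4-cycles and no light kernel vectors, as the noise rate $p$ tends to zero. Here we prove a distance-independent floor for every check matrix. Their bound holds without either hypothesis when the minimum qubit degree is odd or at most four, and with either one alone otherwise. We determine the exact exponent of the floor unless the lightest kernel vector has small odd weight. We also prove bounds that are uniform in the block length $n$ and the number of rounds $r$. For every qLDPC family, at every sufficiently small fixed noise rate, exact marginal decoding is syndrome-consistent with probability only $\exp[-\Omega(nr)]$.

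## I. Introduction

A decoder for a quantum memory must find faults that account for the observed syndrome. Belief propagation and many neural decoders make a separate decision for each fault from an estimate of its marginal probability. When these decisions do not reproduce the syndrome, a further stage such as ordered statistics decoding is needed [1]. It is therefore useful to know how often that stage would be needed if the marginals were perfect.

Poulin and Chung observed that a symmetry of the code can equalize marginals and defeat qubit-wise decisions [2]. Related obstructions for message passing are the symmetric stabilizers of Raveendran and Vasić [3] and the blindness of min-sum decoding on the toric code [4]. For repeated noisy measurements, Chytas, Raveendran and Vasić found $\Theta(nr)$ constant-weight patterns that cause local failures of isotropic message-passing decoders [5]. Their result concerns regular codes without 4-cycles and uses an isolation assumption.

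The closest result for exact marginals is Theorem 1 of Hu *et al.* [6]. Let a Calderbank–Shor–Steane (CSS) check matrix have minimum qubit degree $\nu\ge2$, no Tanner 4-cycles, and no nonzero kernel vector of weight below $2\nu+2$. They show that, with $r\ge5$ rounds of phenomenological noise, the inconsistency probability is $\Omega(p^{\kappa_\nu})$, where

$$
\kappa_\nu=\begin{cases}\nu/2+1,&\nu\text{ even},\\ \nu+1,&\nu\text{ odd}.\end{cases}
$$

These hypotheses exclude the toric code and the bivariate bicycle codes of Ref. [7], whose stabilizers are too light. The bound is one-sided. It also holds at fixed code size, so it does not describe a large memory at a given noise rate.

In this work we address all three limitations. The proof in Ref. [6] enumerates the higher-weight errors that break a tie between two explanations. We use a reflection in time and an exact identity for exchanging two faults, which make that enumeration unnecessary. Both arguments show that some marginal misses the required side of $1/2$ by a definite margin. This margin lets the obstruction survive the other faults in a large memory.

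## II. Results

### Marginal decoding of a quantum memory

Let $M$ be a binary matrix with $n$ columns, which we call qubits. Zero rows and columns do not affect consistency, and we assume there are none. Write $\nu$ for the minimum column weight and $w$ for the minimum weight of a nonzero vector in $\ker M$, with $w=\infty$ if there is none. We identify binary vectors with their supports and add them over $\mathbb F_2$.

A fault configuration $e$ consists of data faults $d_1,\dots,d_r$ and measurement faults $m_1,\dots,m_{r-1}$. Its syndrome $s=He$ is the list of detector values

$$
s_t=Md_t+m_{t-1}+m_t,\qquad 1\le t\le r, \tag{1}
$$

where absent measurement layers are read as zero. A last noisy measurement followed directly by a perfect readout reduces to this model, because its faults are then known exactly.

All faults are independent. Data faults have probability $p$ and measurement faults have probability $q$, with $\lambda^{-1}\le q/p\le\lambda$ for a fixed $\lambda$. The exact marginal decoder and its inconsistency probability are

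$$
\pi_f(s)=\Pr(e_f=1\mid He=s),\qquad \hat e_f=\mathbf 1\{\pi_f(s)>\tfrac12\},\qquad P_{\rm inc}=\Pr(H\hat e\ne He).
$$

Taking $M=H_Z$ gives one sector of the independent $X/Z$ model of Ref. [6]. The inconsistency probability of the whole model lies between the larger of the two sector probabilities and their sum.

### The exponent of the floor

A set $u$ of qubits can produce a tie in three ways. If $Mu=0$ and $|u|$ is even, it can be split into two halves. If $Mu\neq0$, its faults can be delayed by one round at the price of $|Mu|$ measurement faults, and for even $|Mu|$ the resulting kernel vector of $H$ splits evenly. For odd $|Mu|$, an even split needs a delay of two rounds. Extending the single-qubit constructions of Refs. [5, 6], we define

$$
\kappa(u)=\begin{cases}|u|/2,&Mu=0,\\ |u|+|Mu|/2,&|Mu|\text{ even and positive},\\ |u|+|Mu|,&|Mu|\text{ odd},\end{cases}
$$

$$
\kappa_*=\min_{u\ne0}\kappa(u),\qquad \mu=\min_{Mu\ne0}\bigl(|u|+|Mu|\bigr).
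$$

Then $\kappa_*\le\mu\le\nu+1$, $\kappa_*\le\kappa_\nu$ and $2\kappa_*\le w$. The number $\kappa_*$ is an integer unless $w=2\kappa_*$ is odd.

**Theorem 1** (Universal floor and exact exponent). *Fix any $M$ and any $r\ge5$, and let $p\to0$.*

*(a) $P_{\rm inc}=\Omega(p^{\mu})$ and $P_{\rm inc}=O(p^{\lceil\kappa_*\rceil})$. In particular, $P_{\rm inc}=\Omega(p^{\nu+1})$.*

*(b) If $\kappa_*$ is an integer, then $P_{\rm inc}=\Theta(p^{\kappa_*})$.*

*(c) $P_{\rm inc}=\Omega(p^{\kappa_\nu})$ under any one of the following conditions: $\nu$ is odd; $\nu\le4$; some qubit of degree $\nu$ lies on no 4-cycle; $w$ is even; $w\ge\nu+2$.*

Part (c) contains the theorem of Ref. [6], and part (b) applies to every code covered by that theorem.

### Fixed noise rate and growing block size

Let $V=|H\hat e+He|$ be the number of detectors violated after decoding.

**Theorem 2** (Size-uniform floor). *For every $D$ and $\lambda$ there are $p_0,c,C>0$ such that the following holds whenever $M$ has row and column weights at most $D$, $r\ge5$ and $0<p\le p_0$.*

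*(a) With no further assumption,*

$$
\mathbb E V\ge c\,r\sum_v p^{\deg v+1},\qquad P_{\rm inc}\ge1-\exp\bigl(-c\,nr\,p^{2D+2}\bigr).
$$

*(b) Suppose that $\kappa_*$ is an integer, and let $n_*$ count the qubits that belong to a minimizer of $\kappa$. Then*

$$
c\,n_*r\,p^{\kappa_*}\le\mathbb EV\le C\,nr\,p^{\kappa_*},\qquad
c\min\{1,n_*r\,p^{\kappa_*}\}\le P_{\rm inc}\le C\,nr\,p^{\kappa_*}.
$$

When $n_*$ is a fixed fraction of $n$, the residual syndrome density is thus $\Theta(p^{\kappa_*})$. Inconsistency becomes likely at space–time volume $nr=\Theta(p^{-\kappa_*})$.

### Application to code families

Under the hypotheses of Ref. [6], the exact exponent is $\min_v\kappa_{\deg v}$ (Corollary 1 in Methods). For $\nu=3$, as in the lifted-product and Kasai codes studied there, it equals four if no qubit has degree four and three otherwise. The earlier bound is therefore not always tight.

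The toric code of linear size at least four has $\kappa_*=2$ and $n_*=n$. If all column weights are odd, every kernel vector has even weight, so Theorem 1(b) applies. In particular, column weight three and $w=6$ give exponent three. This covers bivariate bicycle codes whose lightest kernel vectors are their weight-six checks.

Part (a) of each theorem also covers depolarizing noise on stabilizer codes. Depolarizing noise of strength $p$ is the composition of independent $X$, $Y$ and $Z$ mechanisms of probability $p'$, where $p'(1-p')=p/3$. We let $M$ have one column per mechanism and threshold the marginals of these mechanisms. A CSS code with a degree-three column in $H_Z$ then has $P_{\rm inc}=\Omega(p^4)$. This includes the depolarizing Kasai benchmark, which Ref. [6] treats only numerically.

## III. Discussion

Better estimates of the marginals cannot remove the need for a second decoding stage. At fixed small noise, even exact marginals leave a positive expected density of violated detectors, and almost every shot of a large memory is inconsistent. The proofs do not depend on how ties at $1/2$ are broken. They concern one pass of thresholding and give no lower bound on the logical error rate after post-processing.

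Some cases remain open. If $\kappa_*$ is not an integer, we only place the exponent between $\lceil\kappa_*\rceil$ and $\mu$. The particular bound $\Omega(p^{\kappa_\nu})$ is left unproved when $\nu\ge6$ is even, $w\le\nu+1$ is odd, and every minimum-degree qubit lies on a 4-cycle. We have not optimized the constants or the power $2D+2$ in Theorem 2. Finally, our arguments use equal rates for faults of the same kind, so unequal rates and circuit-level noise need further work.

## IV. Methods

### A. Leaders and witnesses

Let $D$ bound the column weights of $M$, and put $\eta=p^{D+1}$. In Secs. A–D, $p$ is sufficiently small and implied constants depend only on $M,r,D,\lambda$.

An *explanation* of $s$ is a configuration $e$ with $He=s$. A *leader* is an explanation of minimum weight. With $p_f\in\{p,q\}$ the probability of fault $f$, set

$$
\omega(e)=\prod_{f\in e}\frac{p_f}{1-p_f}=\Theta(p^{|e|}),\qquad Z(s)=\sum_{He=s}\omega(e).
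$$

The posterior is $\omega(e)/Z(s)$. If the leaders have weight $k$, then $Z(s)=\Theta(p^k)$ and all other explanations have total posterior probability $O(p)$, as in Lemma 1 of Ref. [6]. If the leaders also have equal numbers of data faults, then

$$
\pi_f(s)=(\text{fraction of leaders containing }f)+O(p). \tag{2}
$$

Suppose there are exactly two leaders $a,b$ and they are disjoint. Then they are the only explanations inside $U=a+b$. Indeed, if $e\subseteq U$ is an explanation, so is $e+U$, and their weights sum to $2k$.

We say that $e$ *lies in rounds* $[t_1,t_2]$ if $d_t=0$ for $t\notin[t_1,t_2]$ and $m_t=0$ for $t\notin[t_1,t_2-1]$.

**Lemma 1** (Compression in time). *Suppose $s_t=0$ outside $[t_1,t_2]$, and let $e$ explain $s$. Move its earlier data faults to round $t_1$ and its later ones to round $t_2$, adding modulo two. Delete $m_t$ for $t\notin[t_1,t_2-1]$. The result explains $s$, and it is strictly lighter if any measurement fault was deleted. Every leader lies in rounds $[t_1,t_2]$.*

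*Proof.* Summing Eq. (1) over each group of merged rounds gives the detector equations of the new configuration. Merging cannot increase the number of data faults. A leader therefore has no measurement faults outside the window. Each of its data layers outside the window then belongs to $\ker M$, and is zero by minimality. ∎

A *witness* of weight $|a|$ is a pair of fault sets $a\subseteq U$ such that, at the syndrome $s=Ha$:

- **(W1)** $\pi_f(s)<\frac12-\eta$ for every $f\notin U$.
- **(W2)** Every explanation $e\subseteq U$ has $|\pi_f(s)-e_f|>\frac12+\eta$ for some $f\in U$.

At such a syndrome, $\hat e\subseteq U$ by (W1). Since $|\pi_f-\hat e_f|\le\frac12$ for all $f$, (W2) gives $H\hat e\ne s$. Hence

$$
P_{\rm inc}\ge\Pr(e=a)=\Omega(p^{|a|}). \tag{3}
$$

The witness may depend on $p$ and $q$.

For the constructions below, choose any five consecutive rounds and relabel time so that they are $-1,0,1,2,3$. A witness is *over $u$* if $U$ lies in rounds $[0,2]$, with its data faults on $u$ and its measurement faults on $Mu$.

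### B. Reflection in time

**Proposition 1** (A witness for every matrix). *If $u$ attains $\mu$, there is a witness of weight $\mu$ over $u$.*

*Proof.* Put $z=Mu$ and $\ell=|z|$, so that $1\le\ell\le\mu-1\le D$. Choose $\alpha\subseteq z$ with $|\alpha|=\lceil\ell/2\rceil$. Let $(s_0,s_1,s_2)=(\alpha,z,\alpha)$, with all other $s_t=0$. This syndrome has the disjoint explanations

$$
a:\ d_0=u,\ m_0=z+\alpha,\ m_1=\alpha,\qquad\quad
b:\ d_2=u,\ m_0=\alpha,\ m_1=z+\alpha.
$$

Both have weight $\mu$. Let $U=a+b$.

*The leaders.* By Lemma 1, a leader lies in rounds $[0,2]$, so

$$
m_0=\alpha+Md_0,\qquad m_1=\alpha+Md_2,\qquad M(d_0+d_1+d_2)=z.
$$

In a leader, $d_t\ne0$ implies $Md_t\ne0$. The definition of $\mu$ then gives

$$
|d_t|+|\alpha+Md_t|\ge\mu-|\alpha|,
$$

with equality only if $\alpha\subseteq Md_t$. There are three cases.

- If $d_0$ and $d_2$ are both nonzero, the weight is at least $2\mu-2|\alpha|+|d_1|\ge\mu+|d_1|$. Weight at most $\mu$ forces $d_1=0$ and $\alpha\subseteq Md_0\cap Md_2$. Then $z=Md_0+Md_2$ is disjoint from $\alpha$, a contradiction.
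- If exactly one is nonzero, the weight is at least $\mu+|d_1|$. Thus $d_1=0$, and the nonzero data layer has syndrome $z$ and weight $|u|$.
- If both vanish, then $Md_1=z$ and the weight is $|d_1|+2|\alpha|\ge\mu$. Equality holds exactly when $\ell$ is even and $|d_1|=|u|$.

The leaders therefore correspond to the pairs $(u',t)$ with $Mu'=z$ and $|u'|=|u|$, where $u'$ is placed in round $t$. Here $t\in\{0,2\}$ for odd $\ell$ and $t\in\{0,1,2\}$ for even $\ell$. Their measurement faults all lie in $U$. A data fault outside $U$ belongs to fewer than half of them, so Eq. (2) gives (W1).

Any explanation inside $U$ has $d_0+d_2\subseteq u$ and $M(d_0+d_2)=z$. Minimality gives $d_0+d_2=u$, so it uses every qubit of $u$. If $\ell$ is even, all data marginals are at most $\frac13+O(p)$, and (W2) follows. If some $u'\ne u$ exists, a qubit in $u\setminus u'$ has marginal at most $\frac12-\Omega(1)$ in both rounds, and (W2) follows again. It remains to treat the case where $a,b$ are the only leaders.

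*The marginals on $U$ are below $1/2$ on average.* Call an explanation *deficient* if $|e\cap U|<\mu$. Moving the data faults of $a$ to round $-1$ and setting $m_{-1}=z$ gives a deficient explanation. The least weight $\theta$ of a deficient explanation thus satisfies $\theta\le\mu+\ell<2\mu$.

The map $e\mapsto e+U$ pairs the deficient explanations with those having $|e\cap U|>\mu$, and raises their weight by at least two. Therefore

$$
\sum_{f\in U}\bigl(\pi_f-\tfrac12\bigr)
=-\frac1{Z(s)}\sum_{e\text{ deficient}}\bigl(\mu-|e\cap U|\bigr)\bigl[\omega(e)-\omega(e+U)\bigr]
=-\Theta(p^{\theta-\mu}). \tag{4}
$$

*The asymmetry is of higher order.* Let $f\mapsto\bar f$ reflect rounds $[-1,3]$ by $d_t\leftrightarrow d_{2-t}$ and $m_t\leftrightarrow m_{1-t}$, fixing the faults outside these rounds. It exchanges $a$ and $b$. It also permutes the explanations with $m_{-2}=m_3=0$ and preserves $\omega$. These explanations contribute equally to $\pi_f$ and $\pi_{\bar f}$.

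Every other explanation $e$ has weight at least $\theta+1$. If $e$ is deficient, compression to $[-1,3]$ preserves $e\cap U$ and gives a strictly lighter deficient explanation. Suppose instead that $|e\cap U|\ge\mu$ and, say, $m_3\ne0$. Equation (1) gives $M\sum_{t\ge4}d_t=m_3$, so $e$ also has at least $\mu$ faults outside $U$. Then $|e|\ge2\mu>\theta$. The case $m_{-2}\neq0$ is the same. Consequently,

$$
|\pi_f-\pi_{\bar f}|=O(p^{\theta+1-\mu}). \tag{5}
$$

By Eq. (4), some $f\in a$ has $\pi_f+\pi_{\bar f}\le1-\Omega(p^{\theta-\mu})$. By Eq. (5) and $\theta-\mu\le D$, both marginals are below $\frac12-\eta$. The only explanations inside $U$ are $a\ni f$ and $b\ni\bar f$, which proves (W2). ∎

### C. Exchange of faults

We use the two-bit weights of Ref. [6], but compare them at two different syndromes. For distinct faults $i,j$, let $W_{\beta\gamma}(s)$ be the sum of $\omega(e)$ over the explanations of $s$ with $(e_i,e_j)=(\beta,\gamma)$.

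**Lemma 2** (Exchange identity). *Suppose $p_i=p_j$. Put $\xi=p_i/(1-p_i)$ and $s'=s+H\{i,j\}$. Then*

$$
Z(s)\bigl[2\pi_i(s)-1\bigr]+Z(s')\bigl[2\pi_i(s')-1\bigr]=-(1-\xi^2)\bigl[W_{00}(s)+W_{00}(s')\bigr]. \tag{6}
$$

*Proof.* Flipping both bits gives $W_{10}(s)=W_{01}(s')$ and $W_{11}(s)=\xi^2W_{00}(s')$. The same relations hold with $s$ and $s'$ interchanged. Substitute them into $Z(2\pi_i-1)=W_{10}+W_{11}-W_{01}-W_{00}$ and add. ∎

Let $U\in\ker H$ have weight $2k$. A *half* is a $k$-element subset $A\subseteq U$. It is *free* if $A$ and $U\setminus A$ are the only leaders of $HA$. An *exchange* replaces a fault of $A$ by a fault of $U\setminus A$ of the same kind, data or measurement.

**Proposition 2** (A path criterion). *Suppose $U$ contains a data fault and has measurement faults in at most one layer. If a sequence of exchanges through free halves leads from a half to its complement, then $(A,U)$ is a witness for some $A$ in the sequence.*

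*Proof.* Every free half satisfies (W1). Call $A$ *accepted* if $|\pi_f(HA)-A_f|\le\frac12+\eta$ for all $f\in U$. Suppose the sequence contains no witness. Then, for each of its halves, either that half or its complement is accepted.

Consider a step $A'=A+\{i,j\}$ with $i\in A$ and $j\notin A$. The *elementary cycle* with $d_t=d_{t+1}=\{v\}$ and $m_t=M\{v\}$ belongs to $\ker H$ and has weight at most $D+2$. Call the step *separated* if some elementary cycle $g$ contains exactly one of $i,j$. Since $r\ge3$, every exchange of data faults is separated. An exchange of measurement faults is separated unless their checks are identical rows of $M$.

At a separated step, $A$ and $U\setminus A'$ cannot both be accepted. Both contain $i$, so acceptance would give $\pi_i(HA),\pi_i(HA')\ge\frac12-\eta$. The left side of Eq. (6) would then be at least $-O(\eta p^k)=-O(p^{k+D+1})$. But one of $A+g$ and $A'+g$ avoids both $i$ and $j$ and has weight at most $k+D$. The right side is therefore at most $-\Omega(p^{k+D})$, a contradiction.

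It follows that acceptance passes from $A$ to $A'$ at a separated step. It also does so at any other step. There, interchanging the two identical checks in all rounds is a symmetry of the model that fixes $U$ and takes $A$ to $A'$.

Follow the sequence by its complementary sequence. This gives a closed walk containing an accepted half, so all its halves are accepted. The walk is closed under complementation. It contains an exchange of data faults, because every fault of $U$ changes sides. At that step both $A$ and $U\setminus A'$ are accepted, which is impossible. ∎

A half may fail to be free because its syndrome has a lighter explanation. The next proposition finds a path around all such halves.

**Proposition 3** (A witness at the minimum). *Suppose $k=\kappa_*$ is an integer and $\kappa(u)=k$. If $|Mu|$ is even and positive, suppose also that $u$ is maximal under inclusion among minimizers with that property. Then there is a witness of weight $k$ over $u$.*

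*Proof.* If $|Mu|$ is odd, then $u$ attains $\mu=k$, and Proposition 1 applies.

If $Mu=0$, let $U$ consist of $u$ in round $0$. By Lemma 1, the leaders of the syndrome of any half lie in that round. Since $w=2k$, they have weight $k$ and are pairwise disjoint. If some half has at least three leaders, all marginals are at most $\frac13+O(p)$, and that half gives a witness. Otherwise every half is free, and Proposition 2 applies.

Now let $z=Mu$ have weight $2h>0$, so that $k=|u|+h$. Let $U$ be given by $d_0=d_1=u$ and $m_0=z$. Let $J$ be the connected graph on the $h$-subsets of $z$ in which $y,y'$ are adjacent if $|y+y'|=2$. For $u_0\subseteq u$ and $y\in J$, consider the half

$$
A(u_0,y):\quad d_0=u_0,\quad d_1=u+u_0,\quad m_0=y.
$$

A leader of its syndrome lies in rounds $[0,1]$. For this leader, $d_0+d_1+u$ is a kernel vector of weight at most $k+|u|<2k\le w$, so it is zero. The leader thus has the form $d_0=u_0+x$, $d_1=u+u_0+x$, $m_0=y+Mx$. Such a configuration has weight $|u|+2|x\setminus u|+|y+Mx|$. For $x\notin\{0,u\}$, define

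$$
B_x=\{y\in J:\ 2|x\setminus u|+|y+Mx|\le h\}.
$$

Call $y$ *open* if it lies in no $B_x$. If $y$ is open, then $A(u_0,y)$ is free for every $u_0$. Since $B_{x+u}=z+B_x$, the complement $z+y$ of an open vertex is open.

*Step 1: parity.* Put $\sigma_x=|x\setminus u|$ and $o_x=|Mx\setminus z|$. Then

$$
|x|+|x+u|=|u|+2\sigma_x,\qquad |Mx|+|M(x+u)|=2h+2o_x.
$$

Let $y\in B_x$, so that $2\sigma_x+o_x\le h$. If $Mx\in\{0,z\}$, then $|y+Mx|=h$ and $\sigma_x=0$. One of $x$ and $x+u$ is then a nonzero kernel vector inside $u$, contrary to $|u|<w$. If $|Mx|$ is even and $Mx\notin\{0,z\}$, then

$$
2k\le\kappa(x)+\kappa(x+u)=|u|+2\sigma_x+h+o_x\le|u|+2h<2k,
$$

which is also impossible. Hence $|Mx|$ is odd, and

$$
2\sigma_x+|y+Mx|\le h-1,\qquad \sigma_x+o_x>0. \tag{7}
$$

The first inequality follows by parity. The second follows from $2k\le\kappa(x)+\kappa(x+u)=|u|+2h+2\sigma_x+2o_x$.

*Step 2: for $x\ne x'$, the sets $B_x$ and $B_{x'}$ are disjoint and nonadjacent.* Suppose $y\in B_x$, $y'\in B_{x'}$ and $|y+y'|\le2$. The nonzero vector $x''=x+x'$ has even syndrome weight, and

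$$
Mx''=(y+Mx)+(y'+Mx')+(y+y'). \tag{8}
$$

By Eq. (7), $|Mx''|\le2h-2\sigma_x-2\sigma_{x'}$. Thus $|x''\setminus u|+|Mx''|/2\le h$. In particular $|x''|\le k<w$, so $Mx''\ne0$, and

$$
k\le\kappa(x'')\le|x''\cap u|+h\le k.
$$

Hence $x''$ is a minimizer containing $u$, and maximality gives $x''=u$. Then $\sigma_{x'}=\sigma_x$ and $o_{x'}=o_x$. Restricting Eq. (8) to the coordinates in $z$ yields

$$
2h\le2(h-1-2\sigma_x-o_x)+2<2h,
$$

a contradiction.

*Step 3: the open vertices form a nonempty connected graph.* Since $|y+Mx|=h+|Mx|-2|y\cap Mx|$, a nonempty $B_x$ has the form $\{y:|y\cap Mx|\ge\tau\}$ for an integer $\tau$. It is not all of $J$, because it is disjoint from $z+B_x$.

Its outer boundary is the nonempty level set $|y\cap Mx|=\tau-1$. Indeed, an exchange changes the overlap by at most one, and it can increase any overlap that is not maximal. This level set is connected by exchanges within $z\cap Mx$ and within $z\setminus Mx$. By Step 2, all its vertices are open. In particular, open vertices exist.

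Take any path in $J$ between open vertices. By Step 2, each maximal stretch of non-open vertices lies in a single $B_x$. It can be replaced by a path along the boundary of that set. This proves connectedness.

Finally, choose an open $y$. Measurement exchanges lead through free halves from $A(0,y)$ to $A(0,z+y)$. Moving the qubits of $u$ one at a time then leads to $A(u,z+y)=U\setminus A(0,y)$. Proposition 2 completes the proof. ∎

### D. The exponent at fixed size

**Lemma 3** (Even kernel vectors). *Every nonzero $g\in\ker H$ of even weight has $|g|\ge2\kappa_*$. Hence two distinct explanations of the same syndrome cannot have a common weight below $\kappa_*$.*

*Proof.* If $g$ has no measurement faults, its data layers belong to $\ker M$, so $|g|\ge w$. Otherwise let $t\le t'$ index its first and last nonzero measurement layers. Put $u=\sum_{\tau\le t}d_\tau$ and $u'=\sum_{\tau>t'}d_\tau$. Equation (1) gives $Mu=m_t$ and $Mu'=m_{t'}$.

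If $t<t'$, then $|g|\ge2\mu$. If $t=t'$ and $u\ne u'$, then $|g|\ge|u+u'|\ge w$. In the remaining case the data layers sum to zero, so the number of data faults is even. Then $|m_t|$ is even too, and $|g|\ge2|u|+|Mu|=2\kappa(u)$. ∎

*Proof of Theorem 1.* By Lemma 3, a syndrome produced by fewer than $\kappa_*$ faults has a unique leader. By Eq. (2), the decoder returns it. This gives $P_{\rm inc}=O(p^{\lceil\kappa_*\rceil})$. The lower bounds in (a) and (b) follow from Eq. (3) and Propositions 1 and 3.

For (c), odd $\nu$ is covered by (a). Let $\nu=2h$. If $w$ is even or $w\ge\nu+2=2\kappa_\nu$, then $\kappa_*$ is an integer, and (b) applies. We may therefore assume $w>2$, so that the columns of $M$ are distinct.

Take a qubit $v$ of degree $\nu$, on no 4-cycle if possible, and put $z=M\{v\}$. Let $U$ be the elementary cycle $d_0=d_1=\{v\}$, $m_0=z$. By Proposition 2, it suffices to show that every half with one data fault is free.

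Such a half has syndrome $(s_0,s_1)=(y,z+y)$, with $y\subseteq z$ and $|y|=h$. Any leader lies in rounds $[0,1]$ and satisfies

$$
m_0=y+Md_0=z+y+Md_1,\qquad |d_0|+|d_1|+|m_0|\le h+1.
$$

If one data layer vanishes, the other is $\{v\}$, and the leader is the given half or its complement. Otherwise $|m_0|<h$, so $|Md_0|,|Md_1|<\nu$. This forces $|d_0|,|d_1|\ge2$ and hence $h\ge3$, which settles the case $\nu\le4$.

If $v$ lies on no 4-cycle, every other qubit meets at most one check of $z$. Since $M(d_0+d_1)=z$ and $|d_0|+|d_1|<2h$, exactly one of the two layers contains $v$. By symmetry, say $v\notin d_0$. Then $|m_0|\ge h-|d_0|$, and the weight is at least $h+|d_1|\ge h+2$, a contradiction. ∎

### E. Bounds uniform in the size

Now $D$ bounds both row and column weights. Call two faults adjacent if they touch a common detector. This graph has degree at most some $\Delta=\Delta(D)$. Every connected component of a vector in $\ker H$ is again in $\ker H$.

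For a fault set $\Lambda$, let $\pi^\Lambda$ denote the marginals of the model that has only the faults in $\Lambda$, and write $e_\Lambda=e\cap\Lambda$. The next lemma is a standard kind of low-noise estimate. It combines van den Berg's disagreement method [8] with cluster counting as in Ref. [9]. Related decay bounds for classical and quantum LDPC codes appear in Refs. [10, 11].

**Lemma 4** (Localization). *Let $\Lambda_1,\dots,\Lambda_N$ be disjoint fault sets. Suppose $\Lambda_j$ contains all faults within distance $R$ of a set $K_j$, where $|K_j|\le K$. Put*

$$
\epsilon_j(e)=\max_{f\in K_j}\bigl|\pi_f(He)-\pi_f^{\Lambda_j}(He_{\Lambda_j})\bigr|.
$$

*For small $p$ there is $\delta=O(p^{R/2})$ such that*

$$
\mathbb E\,\epsilon_j\le\delta,\qquad \mathbb E\exp\Bigl(\sum_j\epsilon_j\Bigr)\le\exp(2N\delta).
$$

*The constants depend only on $D,\lambda,K,R$.*

*Proof.* Given $e$, draw $e'$ from the posterior at $He$. Independently, obtain $e''$ from $e$ by resampling each $e_{\Lambda_j}$ conditionally on $He_{\Lambda_j}$. Then $e'+e''\in\ker H$. Let $E_j$ be the event that a component of $e'+e''$ meets $K_j$ and leaves $\Lambda_j$.

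Outside $E_j$, add the components meeting $K_j$ to both $e'$ and $e''$. This involution preserves $e'+e''$, the product $\omega(e')\omega(e'')$, and the constraints on both samples. It interchanges their values on $K_j$. Hence $\epsilon_j(e)\le\Pr(E_j\mid e)$.

The configuration $e''$ has the prior law, and given $e''$, the configuration $e'$ is a posterior sample at $He''$. For $\gamma\in\ker H$, the injection $e'\mapsto e'+\gamma$ gives

$$
\Pr(\gamma\subseteq e'+e''\mid e'')\le\min\Bigl\{1,\frac{\omega(e''+\gamma)}{\omega(e'')}\Bigr\}\le\sqrt{\frac{\omega(e''+\gamma)}{\omega(e'')}}.
$$

The mean of the last expression is $\prod_{f\in\gamma}2\sqrt{p_f(1-p_f)}\le(2\sqrt{\lambda p})^{|\gamma|}$.

Suppose $E_j$ occurs for every $j$ in a nonempty set $S$. The components meeting $\bigcup_{j\in S}K_j$ form a kernel vector of some weight $L\ge R|S|$. It is determined by an exploration that tests at most $K|S|+\Delta L$ faults, so there are at most $2^{K|S|+\Delta L}$ possibilities. For $\rho=2^{\Delta+1}\sqrt{\lambda p}\le\frac12$, we obtain

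$$
\Pr\Bigl(\bigcap_{j\in S}E_j\Bigr)\le2^{K|S|}\sum_{L\ge R|S|}\rho^L\le\delta^{|S|},\qquad \delta=2^{K+1}\rho^R.
$$

This proves the first claim. Jensen's inequality and expansion of the product give the second:

$$
\mathbb E\exp\Bigl(\sum_j\epsilon_j\Bigr)\le\mathbb E\prod_j(1+2\cdot\mathbf 1_{E_j})\le(1+2\delta)^N.\qquad∎
$$

*Proof of Theorem 2.* Fix $R=4D+6$. Then $\delta=O(p^{2D+3})$ and $\delta/\eta=O(p^{D+2})$. All bounds and constants below depend only on $D$ and $\lambda$. Recall that $\kappa_*\le D+1$.

*Upper bounds.* Fix a detector. Apply Lemma 4 to the set of faults touching it, with $\Lambda$ the $R$-neighbourhood of that set. The size of $\Lambda$ is bounded. If $|e_\Lambda|<\kappa_*$, Lemma 3 shows that $He_\Lambda$ has a unique leader among configurations in $\Lambda$. The local marginals are within $O(p)$ of this leader. If also $\epsilon\le\frac14$, then $\hat e$ agrees with it on all faults touching the detector, and the detector is satisfied.

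The detector is therefore violated with probability at most $O(p^{\kappa_*})+4\delta$. There are at most $Dnr$ detectors, so $P_{\rm inc}\le\mathbb EV\le Cnr\,p^{\kappa_*}$.

*Local minimizers.* Call two qubits adjacent if they share a check, and let $Q(u)$ be the set of qubits within distance $R+1$ of $u$.

For (a), start from any qubit $v$ with $u=\{v\}$. If some $x\subseteq Q(u)$ has $Mx\ne0$ and $|x|+|Mx|<|u|+|Mu|$, replace $u$ by $x$. This stops after at most $D$ steps. The final $u$ lies within bounded distance of $v$. It satisfies the hypothesis of Proposition 1 for the submatrix with columns $Q(u)$, and $|u|+|Mu|\le\deg v+1$.

For (b), start from one of the $n_*$ qubits $v$ and choose a minimizer $u\ni v$. Enlarge it if necessary to satisfy the hypothesis of Proposition 3. That hypothesis passes to the submatrix with columns $Q(u)$.

This $u$ is connected. To see this, suppose it splits into nonempty parts $u_1,u_2$ with no common check. If $Mu=0$, each part is a lighter kernel vector. Otherwise $\kappa(u_1)+\kappa(u_2)\le|u|+|Mu|<2\kappa(u)$. Either case contradicts minimality. Since $|u|\le2D+2$, the set $u$ again lies within bounded distance of $v$.

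*Boxes.* Return to the original time labels. For each starting qubit $v$ and each $t$ with $2\le t\le r-3$, form a box $\Lambda_j$ indexed by $j=(v,t)$. It consists of the data faults on $Q(u)$ and the measurement faults on checks meeting $Q(u)$ that lie in rounds $[t-R-1,t+R+3]\cap[1,r]$.

The box is itself a model of the form (1). Only finitely many such models occur up to isomorphism, so the propositions hold in all of them for $p\le p_0$. With $t$ as round zero, they give a witness $(a_j,U_j)$ for the box. Its weight is at most $\deg v+1$ in (a) and equals $\kappa_*$ in (b).

Let $K_j$ consist of $U_j$ and its adjacent faults. Its size is bounded, and $\Lambda_j$ contains its $R$-neighbourhood. Let $I_j$ indicate the event $e_{\Lambda_j}=a_j$, so that $\mathbb EI_j\ge c_1p^{|a_j|}$. Let $V_j$ indicate that some detector touching $U_j$ is violated after decoding. We claim that

$$
V_j\ge I_j-\epsilon_j/\eta. \tag{9}
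$$

It suffices to consider $I_j=1$ and $\epsilon_j\le\eta$. Then (W1) gives $\hat e\cap K_j\subseteq U_j$, and (W2) gives $H(\hat e\cap U_j)\ne Ha_j$. These syndromes differ at a detector touching $U_j$. All faults touching that detector lie in $K_j$, so $H\hat e$ and $He$ differ there too. This proves Eq. (9).

*Lower bounds on $\mathbb EV$.* Equation (9) and Lemma 4 for a single box give

$$
\mathbb EV_j\ge c_1p^{|a_j|}-\delta/\eta\ge\tfrac12c_1p^{|a_j|}.
$$

Each detector touches $U_j$ for boundedly many $j$, and there are $r-4\ge r/5$ choices of $t$. Summing over $j$ proves both lower bounds on $\mathbb EV$.

*Lower bounds on $P_{\rm inc}$.* Each box meets boundedly many others. A greedy choice gives $N$ disjoint boxes, with $N\ge c_2nr$ in (a) and $N\ge c_2n_*r$ in (b). Their indicators $I_j$ are independent.

If the decoder is consistent, Eq. (9) gives $\sum_j(\epsilon_j-\eta I_j)\ge0$. Markov's inequality, the Cauchy–Schwarz inequality and Lemma 4 yield

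$$
1-P_{\rm inc}\le\Bigl[\mathbb E\exp\Bigl(\sum_j\epsilon_j\Bigr)\Bigr]^{1/2}\Bigl[\mathbb E\exp\Bigl(-\eta\sum_jI_j\Bigr)\Bigr]^{1/2}
\le\exp\Bigl(N\delta-\tfrac14c_1N\eta\,p^{D+1}\Bigr).
$$

Since $\eta p^{D+1}=p^{2D+2}$ and $\delta=O(p^{2D+3})$, this proves (a).

For (b), keep $N'=\min\{N,\lfloor p^{-\kappa_*}\rfloor\}$ of the boxes. The decoder is inconsistent if, among them, some $I_j=1$ and every $\epsilon_j<\eta$. Hence

$$
P_{\rm inc}\ge1-\exp(-c_1N'p^{\kappa_*})-N'\delta/\eta=\Omega(N'p^{\kappa_*}),
$$

which is the remaining bound. ∎

### F. Codes without 4-cycles

**Corollary 1** (Explicit exponent). *If the Tanner graph of $M$ has no 4-cycles, then $\kappa_*=\min\{w/2,\ \min_v\kappa_{\deg v}\}$. If also $w\ge2\nu+2$ and $r\ge5$, then $P_{\rm inc}=\Theta(p^{k})$ with $k=\min_v\kappa_{\deg v}$.*

*Proof.* Let $|u|=j\ge2$ and $Mu\ne0$. Each qubit of $u$ has at least $\nu-j+1$ checks that meet no other qubit of $u$. Therefore

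$$
\kappa(u)\ge j+\tfrac j2\max\{0,\nu-j+1\}\ge\nu+1\ge\kappa_\nu.
$$

The minimum of $\kappa$ is thus attained by a single qubit or a kernel vector. If $w\ge2\nu+2$, it is attained by a single qubit and is an integer, so Theorem 1(b) applies. ∎
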